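# How Much May Byzantine Workers See? A Threshold at n/log n for One-Round Gradient Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

In distributed Stochastic Gradient Descent (SGD), a server can make its gradient estimate arbitrarily accurate despite a fixed fraction $f<1/2$ of Byzantine workers, by giving each sample to several workers. Replication has a cost. With $n$ workers, one round and a fixed load per worker, the best published squared error is of order $\log n/n$, against $1/n$ without failures.

We ask how this cost depends on what Byzantine workers see. Suppose that each of them sees the assignments of at most $s$ workers, selected before the assignments are drawn. For gradients of known bounded norm and fixed $0<f<1/2$, we prove that the optimal worst-case mean squared error is $\Theta(1/n)$ when $s\le c_1n/\log n$, and $\Theta(\log n/n)$ when $s\ge c_2n/\log n$. Thus, multiplying $s$ by a constant moves the error from the fault-free rate to the rate against omniscient workers.

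**Keywords and phrases** Byzantine failures, stochastic gradient descent, replication, collusion, lower bounds

## 1 Introduction

At each step of distributed SGD, a *parameter server* needs the mean gradient of a loss function over a large dataset. It obtains an estimate from $n$ *workers*, each of which processes a few elements of the dataset. If all workers are correct, averaging their replies gives a mean squared error of order $1/n$.

Some workers may be *Byzantine*, and reply arbitrarily. Robust rules such as [3, 17] limit the damage, but leave an error that does not vanish when a fixed fraction of workers is Byzantine. Maurer [12] asked for an error that tends to zero with $n$, and called this the *Arbitrary Aggregation Accuracy* (AAA) property. His scheme Compass achieves it. The workers are split at random into about $\sqrt n$ groups, each group processes one batch, and the majority votes of the groups are averaged. The squared error is of order $1/\sqrt n$.

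Replication appears in several other works. In [4], a sum of gradients is recovered exactly, which requires a redundancy linear in the number of Byzantine workers. In [15], random groups of logarithmic size are used. For a fixed load per worker, this gives a squared error of order $\log n/n$, the best one-round rate that we know of. In [8, 9, 10], redundancy is reduced by further rounds of checks, or by eliminating workers over time. In [7], the number of copies of a task is random, so that colluding cheaters risk detection.

The work closest to our upper bound is [11]. It estimates the fraction of coins, in a population, whose unknown bias is noticeably above one half. Its non-adaptive estimator needs only a constant number of flips per coin on average. In our terms, this treats binary gradients, and workers whose replies are independent given the sample.

Like [12], we consider schemes that use one round per step and keep no history.

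### The view of a Byzantine worker

The Byzantine workers of [12] are omniscient: once the random split is drawn, they know all of it. Yet the server only tells each worker its own assignment. To learn more, a Byzantine worker must spy on other workers or collude with them.

We therefore give each Byzantine worker a *view* of at most $s$ workers, whose assignments it sees. The case $s=1$ describes isolated workers, and $s=n$ describes omniscient ones. Disjoint coalitions of size at most $s$ are a special case. Our question is: *how does the best achievable accuracy depend on $s$?*

### Our contribution

One might expect a gradual loss of accuracy as $s$ grows. We show that the whole loss occurs within a constant factor of $s=n/\ln n$. Fix the fraction $f\in(0,1/2)$ and the load $M$ of a worker, and assume that gradients have norm at most 1. The optimal worst-case mean squared error of a one-round scheme is

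$$
\Theta\left(\frac1n\right)\ \text{ if } s\le \frac{c_1n}{\ln n},
\qquad\qquad
\Theta\left(\frac{\ln n}{n}\right)\ \text{ if } s\ge \frac{c_2n}{\ln n}.
$$

The constants depend only on $f$ and $M$.

For the first regime, we give a scheme called Sextant, whose group sizes are random and secret. For the second, we give one attack that works against every scheme. In this attack, Byzantine workers only see assignments of other Byzantine workers. When $M=1$, it uses isolated workers and $O(\ln n)$ disjoint coalitions, which never communicate with each other during the round.

Section 2 defines the model. Section 3 presents Sextant, and Section 4 analyzes it. Section 5 gives the attack and the resulting threshold. Section 6 concludes.

### Remarks and clarifications

- The results are asymptotic, and we do not optimize the constants. We do not determine the error between $c_1n/\ln n$ and $c_2n/\ln n$.
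- Only the assignments are hidden. Byzantine workers know the scheme and all gradients, and may agree on any strategy beforehand.
- Unlike Compass, Sextant needs to know $f$ and a bound on the norm of the gradients.
- The upper bounds hold for any dimension and any dataset size. The lower bounds concern datasets that grow with $n$, since a small dataset can be processed entirely.

## 2 Preliminaries

### 2.1 Setting

Consider one step of SGD. Let $g_1,\dots,g_m\in\mathbb R^d$ be the gradients of the loss on the $m$ elements of the dataset, and let $G$ be their mean. After rescaling, $\|g_j\|\le1$ for all $j$, in the Euclidean norm. The server knows nothing else about the gradients, and computes none itself.

### 2.2 One-round schemes

Let $M\ge1$ be a fixed integer. In a *one-round scheme*, the server uses private coins to send each worker a message, called its *assignment*. This message contains a list of at most $M$ distinct indices of the dataset. A correct worker replies with a prescribed function of its assignment and of the listed gradients. The server then outputs a vector $A_n$.

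### 2.3 Failure model

Let $f\in(0,1/2)$ be fixed. An *$s$-local attack* consists of:

- a set of at most $fn$ Byzantine workers;
- for each of them, a *view*, which is a set of at most $s$ workers including itself;
- for each of them, a function that maps the assignments of its view to a reply.

The attack may depend on the scheme and on all gradients. It may use shared coins, but it is independent of the coins of the server. The view of a correct worker contains only that worker.

### 2.4 Aggregation error

For given $m$ and $d$, take the infimum, over one-round schemes, of the supremum of $\mathbb E\|A_n-G\|^2$ over gradients and $s$-local attacks. We write $\mathrm{Err}(n,s)$ for the supremum of this quantity over $m$ and $d$.

Throughout, $n$ is large enough in terms of $f$ and $M$. The letter $C$ denotes a positive constant that depends only on $f$ and $M$, and may change between occurrences. We write $\mathrm{Bin}$ and $\mathrm{Ber}$ for the binomial and Bernoulli laws.

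## 3 Our aggregation scheme

We define the parameters of Sextant in 3.1, state the scheme in 3.2, and explain it in 3.3. Each worker computes at most one gradient.

### 3.1 Definitions

For a power series $\psi(z)=\sum_{t\ge0}\psi[t]z^t$, let $\|\psi\|_*=\sum_t(1+t)^4|\psi[t]|$. This norm is submultiplicative.

- **Constants.** Let $\eta=(1-2f)/4$, $\lambda=\eta^2$, $\gamma=\lambda/32$ and $c_1=\gamma^2/180$. Let $N=\lfloor\eta n/4\rfloor$ and $D=\lceil3\log_2n\rceil$.

- **Levels.** Let $r_\ell=2^\ell$, and let $k$ be the first integer with $\lambda r_k\ge\ln n$. Thus $\lambda r_k<2\ln n$. Let $\tau_\ell=2c_1r_\ell/\ln n$.

- **Filters.** For $\ell<k$, let
$$E_\ell(z)=(1-z)^{10}\left(\frac{1-z}{1-(1-9\tau_\ell)z}\right)^D .$$
Let $S_\ell$ be the Taylor polynomial of $1/E_\ell$ at 0, of degree less than $r_\ell$. Let $\psi_\ell=E_\ell S_\ell$. Then $1-\psi_\ell$ is divisible by $z^{r_\ell}$.

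- **Signed laws.** Let $\mu_0(z)=z$ and $\mu_{\ell+1}=\mu_\ell\cdot(1-\psi_\ell)$ for $\ell<k$. By induction, $\mu_\ell[t]=0$ for $t<r_\ell$.

- **Group sizes.** Give each integer $t\ge1$ the mass
$$\sum_{\ell=0}^k\frac{|\mu_\ell[t]|}{2^{\ell+1}\|\mu_\ell\|_*}.$$
The total is less than 1. Adding the missing mass to $t=1$ defines a probability law $p$.

- **Weights.** When $p(t)>0$, let $\omega_\ell(t)=\mu_\ell[t]/p(t)$ for $\ell\le k$, and $\omega_{k+1}(t)=0$. Let $v_\ell=\omega_\ell-\omega_{\ell+1}$. Note that $v_\ell(t)=0$ for $t<r_\ell$.

- **Vote.** Given a list of vectors, $\mathrm{Maj}$ returns the vector that fills a strict majority of the list, if there is one and its norm is at most 1. Otherwise, it returns 0.

### 3.2 Description of the aggregation scheme

1. For each *task* $i\in\{1,\dots,N\}$, the server draws a uniform index $Z_i\in\{1,\dots,m\}$ and a size $T_i$ of law $p$. It places $T_i$ numbered *tickets* of task $i$ on uniformly random workers. All these choices are independent.

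2. A worker on which tickets were placed *serves* the smallest task $i$ among these tickets. It is sent the index $Z_i$, and nothing about the tickets. If it is correct, it replies $g_{Z_i}$.

3. The *value* of a ticket of task $i$ is the reply of its worker if this worker serves $i$, and 0 otherwise. Missing replies count as 0. If $T_i\ge r_\ell$, let $Y_{i,\ell}$ be the result of $\mathrm{Maj}$ on the values of the first $r_\ell$ tickets of task $i$. Otherwise, let $Y_{i,\ell}=0$.

4. The server outputs
$$A_n=\frac1N\sum_{i=1}^N\sum_{\ell=0}^k v_\ell(T_i)\,Y_{i,\ell}.$$

### 3.3 Detailed explanation

**General idea.** To reach the rate $1/n$, most tasks must have a constant number of tickets. Their votes are then biased. A few tasks receive many tickets, and serve to measure this bias: on such a task, a small vote can be compared with a larger one. This is the randomized telescoping of [16]; see also [11].

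The difficulty is that a Byzantine worker may notice the additional tickets, and behave differently on the tasks used for measurement. It notices a given ticket with probability about $s/n$. This is far above the target precision $1/\sqrt n$.

**Role of the filters.** The workers of a small vote see only a random fraction of the additional tickets. Their expected behavior is therefore a very smooth function of the number of tickets. So the bias at small sizes, where it cannot be measured, can be extrapolated from the bias at larger sizes.

Multiplication by $1-\psi_\ell$ performs this extrapolation. Its weights grow exponentially with $r_\ell$, while the probability of a wrong vote decreases exponentially with $r_\ell$. When $s\le c_1n/\ln n$, the second effect wins.

Using Möbius maps to undo binomial subsampling is an idea from lossy population recovery [13, 14]. We use it here for the server, and in Section 5 for the attacker.

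## 4 Analysis

We bound the error of Sextant in Theorem 4. The first lemma says that a filter has moderate norm, and almost annihilates any bounded function of a subsample.

▶ **Lemma 1.** *Let $\ell<k$. Then $\|\psi_\ell\|_*\le Ce^{3\gamma r_\ell}$. Moreover, for all $\tau'\in[0,\tau_\ell]$ and all $\Phi:\mathbb N\to[-1,1]$,*
$$\Big|\sum_{t\ge0}\psi_\ell[t]\;\mathbb E\,\Phi(\mathrm{Bin}(t,\tau'))\Big|\le Ce^{3\gamma r_\ell}n^{-3}.$$

**Proof.** Drop the index $\ell$. Since $\lambda r<\ln n$ and $D\le5\ln n$, we have $\tau\le\gamma/18$ and $18\tau D\le\gamma^2r$. Let $a=1-9\tau\ge1/2$ and $\zeta(z)=(1-z)/(1-az)$. Then
$$\frac1{\zeta(z)}=a+\frac{9\tau}{1-z}=1+\frac{9\tau z}{1-z}.\tag{1}$$

*Bound on $E$.* By the first form in (1), $|\zeta|\le1/a$ on the half-plane $\mathrm{Re}\,z\le1$. Let $|z|=1$ and $z\neq1$. The disc of center $z$ and radius $|1-z|^2/2=1-\mathrm{Re}\,z$ lies in this half-plane. On this disc, $|E|\le(2|1-z|)^{10}a^{-D}$. Cauchy's estimates give, for $0\le h\le5$,
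$$|E^{(h)}(z)|\le h!\,2^{10+h}|1-z|^{10-2h}a^{-D}\le Ca^{-D}.$$
By the Cauchy–Schwarz inequality and Parseval's identity,
$$\|E\|_*\le C\Big(\sum_t(1+t)^{10}E[t]^2\Big)^{1/2}\le Ca^{-D}\le Ce^{18\tau D}\le Ce^{\gamma r}.$$

*Bound on $S$.* By the second form in (1), the coefficients of $1/E$ are nonnegative. Take $x=e^{-\gamma}$, so that $x/(1-x)\le1/\gamma$. Then
$$S(1)\le\frac{x^{-r}}{E(x)}\le Ce^{\gamma r+9\tau D/\gamma}\le Ce^{3\gamma r/2}.$$
Since $\|S\|_*\le r^4S(1)$, the first claim follows.

*Second claim.* The sum equals $\sum_b\Phi(b)u_b$, where $u_b$ is the coefficient of $y^b$ in $\psi(1-\tau'+\tau'y)$. Let $|y|\le2$ and $z=1-\tau'+\tau'y$. Then $|1-z|\le3\tau$ and $|1-az|\ge6\tau$, so $|E(z)|\le2^{-D}\le n^{-3}$. Also $|z|\le1+\tau$, so $|S(z)|\le e^{\tau r}S(1)\le Ce^{3\gamma r}$. Cauchy's estimates give $|u_b|\le2^{-b}Ce^{3\gamma r}n^{-3}$, and we sum over $b$. ◀

▶ **Lemma 2.** *For all $\ell\le k$ and all $t$ with $p(t)>0$,*
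$$\|\mu_\ell\|_*\le Ce^{\lambda r_\ell/8},\qquad|\omega_\ell(t)|\le Ce^{\lambda r_\ell/8},\qquad|v_\ell(t)|\le Ce^{\lambda r_\ell/4}.$$

**Proof.** We have $r_0+\dots+r_{\ell-1}<r_\ell$. Lemma 1 and submultiplicativity thus give $\|\mu_\ell\|_*\le16\,C^\ell e^{3\gamma r_\ell}$. By definition of $p$, we have $|\omega_\ell(t)|\le2^{\ell+1}\|\mu_\ell\|_*$. The factor $(2C)^\ell$ is polynomial in $r_\ell$, so it is $O(e^{\gamma r_\ell})$. Since $4\gamma=\lambda/8$, the first two bounds follow. The third follows from $r_{\ell+1}=2r_\ell$. ◀

▶ **Lemma 3.** *Under any attack, for all $i$, all $\ell\le k$ and all $t\ge r_\ell$ with $p(t)>0$,*
$$\mathbb P(Y_{i,\ell}\ne g_{Z_i}\mid T_i=t)\le e^{-2\lambda r_\ell}+Cn^{-2}.$$

**Proof.** The definition of $p$ gives $\mathbb E(1+T_1)^4\le17$, and hence $\mathbb ET_1\le2$. The total number of tickets of the other tasks has mean at most $\eta n/2$, and fourth central moment at most $Cn^2$. It therefore exceeds $\eta n$ with probability at most $Cn^{-2}$.

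Condition on these other tickets, and suppose that there are at most $\eta n$ of them. Call a worker *good* if it is correct and holds none of them. A ticket of task $i$ placed on a good worker has value $g_{Z_i}$. This happens independently for each ticket, with probability at least $1-f-\eta=1/2+\eta$. By Hoeffding's inequality, such tickets fail to form a strict majority of the first $r_\ell$ with probability at most $e^{-2\eta^2r_\ell}$. ◀

▶ **Theorem 4.** *If $s\le c_1n/\ln n$, then Sextant satisfies $\mathbb E\|A_n-G\|^2\le C/n$, for all $m$ and $d$, all gradients of norm at most 1, and all $s$-local attacks.*

**Proof.** We may fix the coins of the attack. Let $e_{i,\ell}=Y_{i,\ell}-g_{Z_i}$, whose norm is at most 2. Let $\Delta_{i,\ell}=v_\ell(T_i)e_{i,\ell}$ and $\Delta_\ell=\frac1N\sum_i\Delta_{i,\ell}$. Since $\sum_\ell v_\ell=\omega_0$,
$$A_n-G=\Big(\frac1N\sum_i\omega_0(T_i)g_{Z_i}-G\Big)+\sum_{\ell=0}^k\Delta_\ell.\tag{2}$$

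The vectors $\omega_0(T_i)g_{Z_i}$ are independent and bounded by $C$. Their mean is $G$, because $\mathbb E\,\omega_0(T_i)=1$. So the first term of (2) has second moment at most $C/n$.

For the last level, Lemmas 2 and 3 give $\mathbb E\|\Delta_{i,k}\|^2\le Cn^{1/2}n^{-2}$. By convexity, $\mathbb E\|\Delta_k\|^2\le Cn^{-3/2}$.

Now let $\ell<k$ and $r=r_\ell$, so that $e^{\lambda r}<n$. Lemmas 2 and 3 give
$$\mathbb E\|\Delta_{i,\ell}\|^2\le Ce^{\lambda r/2}e^{-2\lambda r}\le Ce^{-\lambda r}.\tag{3}$$

It remains to bound the correlation between two tasks $i\ne i'$. Regard the tickets of task $i$ as the first $T_i$ terms of an infinite sequence of independent uniform workers. Condition on all indices $Z_1,\dots,Z_N$, on the sizes and tickets of all tasks other than $i$, and on the first $r$ terms of this sequence. We may assume $T_{i'}\ge r$, since otherwise $\Delta_{i',\ell}=0$.

Let $V$ be the union of the views of the workers that hold the first $r$ tickets of $i$ and of $i'$. Then $\tau':=|V|/n\le2rs/n\le\tau_\ell$.

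Suppose that $T_i=r+t$ with $t\ge0$. Both $e_{i,\ell}$ and $e_{i',\ell}$ are determined by which workers of $V$ receive one of the $t$ further tickets of task $i$. The number of these tickets that fall in $V$ has law $\mathrm{Bin}(t,\tau')$. Given this number, they are independent and uniform in $V$. So the conditional expectation of $\langle e_{i,\ell},e_{i',\ell}\rangle$ has the form
$$h(t)=\mathbb E\,\Phi(\mathrm{Bin}(t,\tau')),\qquad|\Phi|\le4,$$
where $\Phi$ does not depend on $t$. Every shift $t\mapsto h(t_0+t)$ with $t_0\ge0$ has the same form.

The numbers $p(t)v_\ell(t)$ are the coefficients of $\mu_\ell-\mu_{\ell+1}=\mu_\ell\psi_\ell$. Averaging over $T_i$, the conditional expectation of $\langle\Delta_{i,\ell},\Delta_{i',\ell}\rangle$ is therefore
$$v_\ell(T_{i'})\sum_{u\ge r}\mu_\ell[u]\sum_{t\ge0}\psi_\ell[t]\,h(u-r+t).$$
By Lemmas 1 and 2, its absolute value is at most $Ce^{(\lambda/4+\lambda/8+3\gamma)r}n^{-3}\le Cn^{-2}$. Together with (3), this gives
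$$\mathbb E\|\Delta_\ell\|^2\le Ce^{-\lambda r_\ell}/n+Cn^{-2}.$$

We finally apply Minkowski's inequality to (2). Since $k=O(\ln\ln n)$,
$$\big(\mathbb E\|A_n-G\|^2\big)^{1/2}\le\frac C{\sqrt n}\Big(1+\sum_{\ell<k}e^{-\lambda r_\ell/2}\Big)+\frac{Ck}n\le\frac C{\sqrt n}.\qquad◀$$

## 5 An attack above the threshold

We now show that no scheme beats the rate $\ln n/n$ once $s\ge c_2n/\ln n$. We describe the available strategies in 5.1, build the attack in 5.2, and derive the bounds in 5.3.

The gradients will be independent signs with a small mean $\theta$. We want the replies on an element to reveal almost nothing about $\theta$ when this element has far fewer than $\ln n$ copies. Byzantine workers must adapt their lies to $\theta$ for this purpose. However, they do not know the number of copies. On a heavily replicated element, the server identifies the lies, and could read $\theta$ from them. The attack must prevent both leaks at once.

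### 5.1 Rules and combinations

Let $R\ge1$ be an integer, to be chosen of order $\ln n$. Let
$$\varphi=\frac f{2M},\qquad\kappa=\frac\varphi{4R},\qquad\Gamma=\frac8\varphi.$$

A *slot* is one of the $M$ positions in the list of a worker. Before the round, each slot is labeled independently:

- for each $c\in\{1,\dots,2R\}$, it joins *class* $c$ with probability $\kappa$;
- it is *solitary* with probability $\varphi/2$;
- it is *inactive* with probability $1-\varphi$.

A worker is Byzantine if one of its slots is not inactive. Its view consists of itself and of the workers that have a slot in one of its classes.

Consider an element of the dataset that occupies $r$ slots. Each of these slots *reports* either the gradient of the element or its opposite. The *flip pattern* in $\{0,1\}^r$ records which slots report the opposite.

A *basic rule* specifies a probability $q'$ and, for each class $c$ and each $b\ge0$, a law on $\{0,1\}^b$. If the element occupies $b$ slots of class $c$, their flips are drawn from this law. Solitary slots flip with probability $q'$, and inactive slots never flip. These draws are independent. A *rule* is a mixture of basic rules. With shared coins, the views above suffice to carry out any rule.

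Averaging over the labels, a rule *produces* a law on $\{0,1\}^r$ for each $r$. A *combination* is an integral of rules against a complex measure, and its *cost* is the total variation of this measure. By linearity, it produces a complex measure on $\{0,1\}^r$ for each $r$. Such signed mixtures of local strategies are familiar from the study of non-signaling correlations [1, 5].

Let $Q_j$ be the orthonormal Legendre polynomials on $[0,1]$. Define
$$F_r(u)=\mathrm{Ber}(\varphi u/2)^{\otimes r},\qquad B_{j,r}=\int_0^1Q_j(u)F_r(u)\,du.$$
As $F_r$ is a polynomial of degree at most $r$ in $u$, we have $B_{j,r}=0$ for $j>r$. The uniform law on $\{0,1\}^r$ is
$$U_r=F_r(1/\varphi)=\sum_{j=0}^rQ_j(1/\varphi)B_{j,r}.\tag{4}$$
The usual growth bound for Legendre polynomials gives $|Q_j(1/\varphi)|\le\sqrt{2j+1}\,(4/\varphi)^j\le\Gamma^j$.

The law $B_{0,r}$ is produced by the following *background rule*: draw $u$ uniformly in $[0,1]$, then flip each non-inactive slot independently with probability $u/2$.

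### 5.2 Building the attack

The next lemma shows that $j$ classes can produce the $j$-th term of (4), multiplied by a factor that depends on $r$.

▶ **Lemma 5.** *Let $1\le j\le2R$, and let $y\in\mathbb C$ with $|y|\le1/2$. Some combination of cost at most $2^je^{2R}$ produces $(1-j\kappa+j\kappa y)^{r-j}B_{j,r}$ for every $r$.*

**Proof.** Let $z=1-j\kappa+j\kappa y$. Fix $q\in[0,\varphi/2]$, and let $\partial=\mathrm{Ber}(1)-\mathrm{Ber}(0)$. Let $K_0=0$, and for $b\ge1$ let
$$K_b=y^{b-1}\sum_{i=1}^b\mathrm{Ber}(q)^{\otimes(i-1)}\otimes\partial\otimes\mathrm{Ber}(q)^{\otimes(b-i)}.$$
The measure $K_b$ has mass 0 and total variation at most $2b\,2^{1-b}\le2$. So its real part and its imaginary part are each a difference of two probability laws.

Let each of the classes $1,\dots,j$ formally use the measures $K_b$. Let every other non-inactive slot flip independently with probability $q'=q(1-j\kappa)/(\varphi-j\kappa)$. We have $q'\le1$, because $j\kappa\le\varphi/2$. Expanding the product over the $j$ classes gives a combination of cost at most $4^j$.

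We now average over the labels. Each of the $j$ classes selects one slot, which contributes $\kappa\partial$. Every other slot contributes
$$j\kappa y\,\mathrm{Ber}(q)+(\varphi-j\kappa)\mathrm{Ber}(q')+(1-\varphi)\mathrm{Ber}(0)=z\,\mathrm{Ber}(q).$$
Summing over the ordered choices of $j$ distinct slots, the combination produces
$$\kappa^jz^{r-j}\frac{d^j}{dq^j}\mathrm{Ber}(q)^{\otimes r}.$$

With $q=\varphi u/2$, this equals $(2R)^{-j}z^{r-j}F_r^{(j)}(u)$. Rodrigues' formula and integration by parts give
$$B_{j,r}=\frac{\sqrt{2j+1}}{j!}\int_0^1(u-u^2)^jF_r^{(j)}(u)\,du.$$
Since $u-u^2\le1/4$, we obtain $z^{r-j}B_{j,r}$ at cost at most $\sqrt{2j+1}\,(2R)^j/j!\le2^je^{2R}$. ◀

We use these factors to switch off all terms of (4) together when $r$ passes $R$. The $j$-th term needs a precision exponential in $j$. It can afford this precision because it involves $j$ classes.

▶ **Lemma 6.** *There are a function $\chi:\mathbb N\to[-1,1]$ and complex measures $\nu_1,\dots,\nu_{2R}$ on $\{|y|\le1/2\}$, each of total variation at most $e^{CR}$, with the following properties. Writing $\chi_j(r)=\mathrm{Re}\int(1-j\kappa+j\kappa y)^{r-j}\,d\nu_j(y)$:*

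*(a) $|1-\chi(r)|\le\pi r/R$ for all $r$;*

*(b) $\chi(r)^2\le(2\Gamma^2)^{-r}$ for $r\ge2R$;*

*(c) $|\chi_j(r)-\chi(r)|\le C(2\Gamma)^{-j}/R$ for $1\le j\le2R$ and $r\ge j$.*

The proof is in the appendix. We now turn the combinations into an actual strategy.

▶ **Lemma 7.** *There is a constant $C_1>0$ with the following property. Let $\delta=e^{-C_1R}/4$. For each $x\in\{-1,1\}$ and $|\theta|\le\delta$, one can choose a rule, independent of $r$, such that the following holds for all $r\ge1$. If the gradient $x$ is a random sign of mean $\theta$ and occupies $r$ slots, then the $r$ reports have Fisher information at most $Cr/R$ about $\theta$.*

**Proof.** Apply Lemmas 5 and 6 and take real parts. We obtain a real combination, of cost at most $e^{C_1R}$ for some constant $C_1$, that produces
$$\Sigma_r=\sum_{j=1}^{\min(r,2R)}Q_j(1/\varphi)\chi_j(r)B_{j,r}.$$
Since $\Sigma_0=0$, its mixing measure has mass 0. Its positive and negative parts give two rules, producing laws $S^+_r$ and $S^-_r$, and a number $0\le\Lambda\le e^{C_1R}$, such that $\Sigma_r=\Lambda(S_r^+-S_r^-)$ for all $r$.

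Given $x$ and $\theta$, use the background rule and these two rules with respective probabilities
$$\frac{1/2+x\theta}{1+x\theta},\qquad\frac{1/4+x\theta\Lambda}{1+x\theta},\qquad\frac{1/4-x\theta\Lambda}{1+x\theta}.$$
These numbers are nonnegative and sum to 1.

Fix $r$, and write $B=B_{0,r}$. Encode a report $-1$ by the bit 1, and a report $+1$ by the bit 0. The reports then equal the flip pattern if $x=1$, and its complement if $x=-1$. A bar denotes the image of a measure under complementation.

Let $P_\theta$ be the law of the reports. As $x$ has probability $(1+x\theta)/2$, this law is affine in $\theta$, and
$$P_\theta\ge\frac{B+\overline B}8,\qquad\frac{dP_\theta}{d\theta}=\frac{H-\overline H}2,\qquad\text{where } H=B+\Sigma_r-\chi(r)U_r.$$
Here we could subtract $\chi(r)U_r$ because $\overline{U_r}=U_r$. By the Cauchy–Schwarz inequality, the Fisher information is at most
$$2\sum_{o\in\{0,1\}^r}\frac{(H(o)-\overline H(o))^2}{B(o)+\overline B(o)}\le4\sum_o\frac{H(o)^2}{B(o)}.$$

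Set $\chi_0=1$, and $\chi_j=0$ for $j>2R$. By (4), $H=\int_0^1h(u)F_r(u)\,du$, where
$$h(u)=\sum_{j=0}^rQ_j(1/\varphi)\big(\chi_j(r)-\chi(r)\big)Q_j(u).$$
The Cauchy–Schwarz inequality gives $H(o)^2\le B(o)\int_0^1 h(u)^2F_r(u)(o)\,du$. Hence, by orthonormality,
$$\sum_o\frac{H(o)^2}{B(o)}\le\int_0^1h^2\le\sum_{j=0}^r\Gamma^{2j}\big(\chi_j(r)-\chi(r)\big)^2.$$

By (a), the term $j=0$ is at most $2\pi r/R$. By (c), the terms $1\le j\le2R$ sum to at most $C/R^2$. Terms with $j>2R$ exist only if $r>2R$, and by (b) they sum to at most $r2^{-r}\le r/R$. ◀

### 5.3 The threshold

We use the van Trees inequality [6] in the following form. Consider a smooth family of positive laws on a finite set, with Fisher information at most $I$ for $|\theta|\le\delta$. Draw $\theta$ with density $\delta^{-1}\cos^2(\pi\theta/(2\delta))$ on $[-\delta,\delta]$. Then every estimator $\hat\theta$ satisfies
$$\mathbb E(\hat\theta-\theta)^2\ge\frac1{I+\pi^2/\delta^2}.\tag{5}$$

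▶ **Theorem 8.** *There are constants $c_2,c_3>0$ such that the following holds for large $n$, for $m\ge n$ and for $s\ge c_2n/\ln n$. For every one-round scheme, there are gradients of norm 1 and an $s$-local attack with $\mathbb E\|A_n-G\|^2\ge c_3\ln n/n$.*

*The views of Byzantine workers in this attack contain only Byzantine workers. If $M=1$, they partition the Byzantine workers into disjoint coalitions.*

**Proof.** We use only the first coordinate, so we may assume $d=1$. We may also assume $A_n\in[-1,1]$, since projecting on this interval does not increase the error.

Let $R=\lfloor\ln n/(4C_1)\rfloor$, so that $\delta\ge n^{-1/4}/4$. Draw $\theta$ as in (5). Draw $g_1,\dots,g_m$ as independent signs of mean $\theta$, and label the slots as in 5.1. For each element, use the rule of Lemma 7, with separate coins. A Byzantine worker replies as a correct worker would, using the reports of its slots in place of the gradients.

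Condition on the coins of the server. This fixes the slots occupied by each element, and $A_n$ becomes a function of the reports. Different elements occupy disjoint slots, so their reports are independent given $\theta$. There are at most $nM$ occupied slots. By Lemma 7, the total Fisher information is at most $Cn/R$. Thus (5) gives
$$\mathbb E(A_n-\theta)^2\ge\frac1{Cn/R+16\pi^2\sqrt n}\ge\frac{\ln n}{Cn}.$$
Since $\mathbb E(G-\theta)^2\le1/m\le1/n$, we also have $\mathbb E(A_n-G)^2\ge\ln n/(Cn)$.

It remains to check the size constraints. The expected number of non-inactive slots is $fn/2$, and the expected size of a class is $fn/(8R)$. By Chernoff's bound, none of these $2R+1$ counts exceeds twice its mean, except with probability at most $(2R+1)e^{-fn/(24R)}=o(1/n)$.

Outside this exceptional event, there are at most $fn$ Byzantine workers, and each view has size at most $Mfn/(4R)\le c_2n/\ln n$, for a suitable $c_2$. The exceptional event contributes $o(1/n)$ to the error, because $(A_n-G)^2\le4$. So some choice of $\theta$, of gradients and of admissible labels achieves the claimed bound. The statements about views hold by construction. ◀

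▶ **Theorem 9.** *Fix $f\in(0,1/2)$ and $M\ge1$. As $n\to\infty$, we have $\mathrm{Err}(n,s)=\Theta(1/n)$ uniformly for $1\le s\le c_1n/\ln n$, and $\mathrm{Err}(n,s)=\Theta(\ln n/n)$ uniformly for $c_2n/\ln n\le s\le n$.*

**Proof.** After Theorems 4 and 8, two standard bounds remain.

First, $\mathrm{Err}(n,s)\ge1/(Cn)$ for all $s$. Take $m=n^2$ independent signs of mean $\theta$, no Byzantine worker, and $\delta=1/2$. Each sign has Fisher information at most $4/3$, and the server learns at most $nM$ of them. We conclude with (5) and $\mathbb E(G-\theta)^2\le n^{-2}$.

Second, $\mathrm{Err}(n,s)\le C\ln n/n$ for all $s$. We use groups of logarithmic size, as in [15]. Run Steps 1 to 3 of Sextant with $N'=\lfloor\eta n/r_k\rfloor$ tasks of exactly $r_k$ tickets each, and output the mean of the votes $Y_{i,k}$. By the argument of Lemma 3, each vote is wrong with probability at most $n^{-2}$. The mean squared error is thus at most $2/N'+8/n^2$. ◀

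## 6 Conclusion

For one-round schemes with bounded gradients and a fixed load, we determined what is gained by hiding the assignments. If each Byzantine worker sees at most $c_1n/\ln n$ of them, the AAA property can be obtained at the fault-free rate. If it sees $c_2n/\ln n$ of them, secrecy gains at most a constant factor.

Two questions remain. The first is whether the transition occurs at a single value of $s\ln n/n$, or whether intermediate rates appear over a range of values. The second is whether the fault-free rate survives below the threshold when only the variance of the gradients is bounded.

## References

1. S. W. Al-Safi and A. J. Short. Simulating all nonsignaling correlations via classical or quantum theory with negative probabilities. *Physical Review Letters*, 111:170403, 2013.
2. K. I. Babenko. Best approximations to a class of analytic functions. *Izv. Akad. Nauk SSSR Ser. Mat.*, 22, 1958.
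3. P. Blanchard, E. M. El Mhamdi, R. Guerraoui, and J. Stainer. Machine learning with adversaries: Byzantine tolerant gradient descent. In *NeurIPS*, 2017.
4. L. Chen, H. Wang, Z. Charles, and D. Papailiopoulos. DRACO: Byzantine-resilient distributed training via redundant gradients. In *ICML*, 2018.
5. J. Degorre, M. Kaplan, S. Laplante, and J. Roland. The communication complexity of non-signaling distributions. *Quantum Information and Computation*, 11, 2011.
6. R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1:59–79, 1995.
7. P. Golle and S. Stubblebine. Secure distributed computing in a commercial environment. In *Financial Cryptography*, 2001.
8. E. Gorbunov, A. Borzunov, M. Diskin, and M. Ryabinin. Secure distributed training at scale. In *ICML*, 2022. arXiv:2106.11257.
9. N. Gupta and N. H. Vaidya. Randomized reactive redundancy for Byzantine fault-tolerance in parallelized learning. arXiv:1912.09528, 2019.
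10. C. Hofmeister, L. Maßny, E. Yaakobi, and R. Bitar. Byzantine-resilient gradient coding through local gradient computations. arXiv:2401.02380, 2024.
11. J. C. H. Lee and P. Valiant. Uncertainty about uncertainty: Optimal adaptive algorithms for estimating mixtures of unknown coins. In *SODA*, 2021. arXiv:1904.09228.
12. A. Maurer. Arbitrarily accurate aggregation scheme for Byzantine SGD. In *OPODIS 2021*, LIPIcs 217, pages 4:1–4:17.
13. A. Moitra and M. Saks. A polynomial time algorithm for lossy population recovery. In *FOCS*, 2013.
14. Y. Polyanskiy, A. T. Suresh, and Y. Wu. Sample complexity of population recovery. In *COLT*, 2017.
15. S. Rajput, H. Wang, Z. Charles, and D. Papailiopoulos. DETOX: A redundancy-based framework for faster and more robust gradient aggregation. In *NeurIPS*, 2019. arXiv:1907.12205.
16. C.-H. Rhee and P. W. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 63(5), 2015.
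17. D. Yin, Y. Chen, K. Ramchandran, and P. Bartlett. Byzantine-robust distributed learning: Towards optimal statistical rates. In *ICML*, 2018.

## A Appendix

**Proof of Lemma 6.** Write $\langle\cdot\rangle_a$ for the mean over the circle $|\xi|=a$.

*Step 1: the function $\chi$.* Let $J$ be the Fejér–Korovkin kernel. This is the Laurent polynomial, with exponents between $-R$ and $R$, which on the unit circle is proportional to
$$\Big|\sum_{h=0}^R\sin\Big(\frac{(h+1)\pi}{R+2}\Big)\xi^h\Big|^2,$$
and satisfies $\langle J\rangle_1=1$. Its coefficients are real, symmetric and at most 1 in absolute value. The coefficient of $\xi$ is $\cos(\pi/(R+2))$. Hence
$$\big\langle|1-\xi|^2J\big\rangle_1=2-2\cos\frac\pi{R+2}\le\frac{\pi^2}{R^2}.\tag{6}$$

Let $\beta=1/(8\Gamma^2)$ and $w=w(\xi)=\beta+(1-\beta)\xi$. Define $\chi(r)=\langle w^rJ\rangle_1$, a real number in $[-1,1]$.

Property (a) follows from $|1-w^r|\le r|1-\xi|$, the Cauchy–Schwarz inequality and (6). For (b), expand $w^r$. Only powers of $\xi$ up to $R$ contribute. So, for $r\ge2R$,
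$$|\chi(r)|\le\mathbb P\big(\mathrm{Bin}(r,1-\beta)\le R\big)\le2^r\beta^{r-R}\le(4\beta)^{r/2}.$$

*Step 2: moving the contour.* Fix $1\le j\le2R$. Let $\tau=j\kappa\le1/8$ and $a=1-\tau$. Then $\tau R=j\varphi/4$, and so $a^{-R}\le e^j$. A Laurent polynomial has the same mean on all circles centered at 0. Thus
$$\chi(j+t)=\langle w^t\,w^jJ\rangle_a\qquad(t\ge0).\tag{7}$$
The mean modulus of a polynomial on a circle is nondecreasing in the radius. Applying this to $\xi^RJ$ and to $\xi^R(1-\xi)^2J$ gives
$$\langle|J|\rangle_a\le e^j,\qquad\big\langle|1-\xi|^2|J|\big\rangle_a\le e^j\pi^2/R^2.\tag{8}$$

*Step 3: approximating $w^t$ uniformly in $t$.* Fix $\xi$ with $|\xi|=a$, and an integer $L\ge1$. Let
$$\rho(\zeta)=\frac{a+\zeta}{1+a\zeta},\qquad\zeta_0=\frac{w-a}{1-aw}.$$
The map $\rho$ preserves the unit disc, and $\rho(\zeta_0)=w$. Write $\rho(\zeta)^t=\sum_hb_h\zeta^h$.

We use Babenko's summation method [2]. The function $\zeta^{-L}\rho(\zeta)^t$ has modulus 1 on the unit circle. Its Poisson integral at $\zeta_0$ therefore has modulus at most 1. Multiplying this integral by $\zeta_0^L$ gives
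$$\Big|w^t-\sum_{h<L}\big(1-|\zeta_0|^{2(L-h)}\big)\zeta_0^h\,b_h\Big|\le|\zeta_0|^L.$$

Express each $b_h$ by Cauchy's formula on the circle $|\zeta|=1/5$. On this circle,
$$|\rho(\zeta)-a|=\frac{(1-a^2)|\zeta|}{|1+a\zeta|}\le\frac\tau2,$$
so $\rho(\zeta)=1-\tau+\tau y$ with $|y|\le1/2$. We obtain a measure $\nu^\xi$ on $\{|y|\le1/2\}$, independent of $t$ and of total variation at most $5^L$, such that
$$\Big|w^t-\int(1-\tau+\tau y)^t\,d\nu^\xi(y)\Big|\le|\zeta_0|^L\qquad(t\ge0).\tag{9}$$

*Step 4: the size of the error.* Let $x=|1-\xi|\ge\tau$. We have
$$1-|w|^2=(1-\beta)(1-a^2+\beta x^2)\ge\frac{\tau+\beta x^2}2,\qquad|1-aw|\le\tau+x\le2x.$$
Therefore
$$1-|\zeta_0|^2=\frac{(1-a^2)(1-|w|^2)}{|1-aw|^2}\ge\frac{\beta\tau}8+\frac{\tau^2}{8x^2}.$$
Using $|\zeta_0|\le e^{-(1-|\zeta_0|^2)/2}$ and $e^{-u}\le1/u$, we get
$$|\zeta_0|^L\le e^{-\beta\tau L/16}\,\frac{16x^2}{L\tau^2}.\tag{10}$$

Define $\nu_j=\langle w^jJ\,\nu^\xi\rangle_a$. By (8), its total variation is at most $e^j5^L$. By (7)–(10), for all $r\ge j$,
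$$|\chi_j(r)-\chi(r)|\le e^{\,j-\beta\tau L/16}\,\frac{16\pi^2}{L(\tau R)^2}.$$

Take $L=C_0R$, where $C_0$ is an integer such that $\beta\varphi C_0/64\ge1+\ln(2\Gamma)$. Since $\tau R=j\varphi/4$, the right-hand side is at most $C(2\Gamma)^{-j}/R$, which is (c). Since $j\le2R$, the total variation of $\nu_j$ is at most $e^{CR}$. ◀
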